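# A Sharp Sample Threshold for Iterative Markovian Fitting in Two-Sample Schrödinger Bridge Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) is the iteration behind diffusion Schrödinger bridge matching. Run on $m$ source and $n$ target samples, it has the same limit as the Sinkhorn algorithm, and a recent work (Maeda et al., 2025) gave statistical guarantees for this common limit. We determine how many samples IMF needs in order to reach it.

For product marginals in high dimension, we show that an iteration on samples imposes the Markov property only at times when neither endpoint of a path can be identified among the samples. This leads to a sharp threshold: the true bridge $(Z_t)$ must have a time $t$ at which $\log m>I(Z_0;Z_t)$ and $\log n>I(Z_1;Z_t)$. The Sinkhorn algorithm needs only $\log\min(m,n)>I(Z_0;Z_1)$.

For Gaussian marginals and the standard independent initialization, we describe the iterates by an explicit recursion. Above the threshold, IMF converges at a dimension-free geometric rate. Below it, IMF makes finitely many moves and, outside a tie case, then stays at a wrong coupling for exponentially many iterations. For products of arbitrary atomless, compactly supported laws, the same threshold decides whether IMF can correct a small error in its initial coupling.

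## 1 Introduction

Schrödinger bridges are learned from data in two main ways. The Sinkhorn bridge (Pooladian and Niles-Weed, 2024) solves entropic optimal transport (EOT) between the samples and converts the potentials into a drift. Bridge matching methods (Shi et al., 2023; Peluchetti, 2023) repeatedly regress a drift on Brownian bridges and use it to pair the samples again. With exact regression, the second procedure is Iterative Markovian Fitting.

Maeda, Yao and Nitanda (2025) bounded the squared total variation error of the $k$-th Sinkhorn bridge iterate by $O(1/m+1/n+r^{4k})$. They also observed that bridge matching solvers have the same optimum, and the same iterates when started from the reference process. The standard initialization of IMF is instead the independent coupling. Its iterates then differ from Sinkhorn's, and equality of limits does not say what a feasible number of iterations produces.

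### 1.1 Contributions

We answer this question for product marginals in high dimension, with exponentially many samples. This is the scale on which a coupling of the samples can first be consistent.

**Exact law of an iteration.** At each time, the position of a bridge may or may not reveal which sample it came from, or which sample it is heading to. Three mutual informations determine the window of times at which it reveals neither. Under explicit conditions, IMF on samples acts like the population Markovian projection restricted to this window (Theorem 1). If the window is closed, the limiting coupling does not change.

**A sharp threshold, above that of the Sinkhorn algorithm.** On the exponential scale, the requirements are

$$
\begin{aligned}
\text{Sinkhorn:}\quad&\log m>I(Z_0;Z_1)\ \text{ and }\ \log n>I(Z_0;Z_1),\\
\text{IMF:}\quad&\log m>I(Z_0;Z_t)\ \text{ and }\ \log n>I(Z_1;Z_t)\ \text{ for some }t.
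\end{aligned}
$$

We prove the second line from the independent initialization for Gaussian marginals (Theorem 2), and near the solution for general compactly supported factors (Theorem 3). Between the two thresholds the common limit is consistent, but IMF stalls before reaching it. For standard Gaussians in $\mathbb R^d$ with unit volatility and $m=n$, the thresholds are about $1.272^d$ and $1.618^d$.

**Dependence on the ambient dimension.** For a Gaussian target on a subspace of dimension $d_\nu$, the Sinkhorn threshold is $e^{O(d_\nu)}$. The IMF threshold is $(d/d_\nu)^{(1/2+o(1))d_\nu}$ as $d/d_\nu$ grows (Section 4.2).

### 1.2 Related Work

**Iterative Markovian Fitting.** Shi et al. (2023) and Peluchetti (2023) proved convergence without a rate. Gentiloni Silveri et al. (2025) obtained geometric rates for log-concave and weakly log-concave marginals over long time horizons. Sokolov and Korotin (2025) did so on finite state spaces. Population Gaussian recursions appear in Peluchetti (2023) and, in discrete time, in Gushchin et al. (2024). Without noise, non-crossing couplings are known to be spurious fixed points (Hertrich et al., 2025; Reu et al., 2025). To our knowledge, these works give neither a sample threshold nor the high-dimensional law of the empirical iterates.

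**Entropic optimal transport.** Finite-sample bounds with intrinsic dimension are given by Stromme (2023) and González-Sanz et al. (2026). They concern the optimizer. The threshold $I(Z_0;Z_1)$ is a form of classical results on soft covering and output-constrained coding (Wyner, 1975; Cuff, 2013; Saldi et al., 2015). We include it only as a benchmark.

**Memorization and random coding.** Biroli et al. (2024) located the time at which a diffusion model collapses onto one of exponentially many training points. Our window is a two-sided version of that time, and it changes with every iteration. The proofs use decoding and resolvability for multiple-access channels (Ahlswede, 1971; Steinberg, 1998) and transfer from a planted model (Achlioptas and Coja-Oghlan, 2008).

### 1.3 Notations

We write $H(\cdot|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $I(\pi)=I(X;Y)$ for $(X,Y)\sim\pi$. Bold symbols denote vectors in $(\mathbb R^p)^N$. Their $N$ components in $\mathbb R^p$ are called *letters*. Constants $c,C>0$ do not depend on $N$.

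A sequence of numbers is *negligible* if it is at most $e^{-cN}$ for some $c>0$ and all large $N$. A sequence of events is negligible if its probabilities are. We write $\mathbb P\preceq\mathbb Q$ if every $\mathbb Q$-negligible sequence of events is $\mathbb P$-negligible. Equivalently,

$$
\mathbb P\big(d\mathbb P/d\mathbb Q>e^{\eta N}\big)\ \text{ is negligible for every }\eta>0. \tag{1}
$$

This relation is transitive. It is preserved by taking marginals and by applying the same Markov kernel to both sides.

## 2 Preliminaries

### 2.1 Schrödinger Bridge

Fix a volatility $\varepsilon>0$. For a coupling $\pi$, let $P^\pi$ be the mixture of Brownian bridges with endpoints $(X,Y)\sim\pi$. Its position at time $t$ is

$$
Z_t=(1-t)X+tY+\sqrt{\varepsilon t(1-t)}\,G,
$$

with $G$ an independent standard Gaussian. The Schrödinger bridge is $P^{\pi^*}$. Here $\pi^*$ is the unique coupling whose density with respect to the product of the marginals has the form $\exp(f(x)+g(y)+\langle x,y\rangle/\varepsilon)$. The process $P^{\pi^*}$ is Markov.

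### 2.2 Sinkhorn Algorithm

The data $\mathcal D$ consist of independent samples $\mathbf X_1,\dots,\mathbf X_m\sim\mu$ and $\mathbf Y_1,\dots,\mathbf Y_n\sim\nu$. A *sample coupling* is a nonnegative matrix $\gamma=\gamma(\mathcal D)$ with row sums $1/m$ and column sums $1/n$. Let $\gamma^*$ be the EOT solution. Then $\varepsilon H(\gamma|\gamma^*)$ is the excess EOT cost of $\gamma$.

The $k$-th Sinkhorn iterate $\gamma^k_{\rm S}$ satisfies $H(\gamma^*|\gamma^k_{\rm S})=O(L^2/k)$, where $L=\max_{ij}|\mathbf X_i-\mathbf Y_j|^2/\varepsilon+\log(mn)$ (Dvurechensky et al., 2018, proof of Theorem 1). Below, $L=O(d)$ with high probability, so polynomially many Sinkhorn iterations suffice to approximate $\gamma^*$.

### 2.3 Iterative Markovian Fitting

The Markovian projection $M^\pi$ is the law of

$$
dZ_t=\frac{\bar y_t(Z_t)-Z_t}{1-t}\,dt+\sqrt\varepsilon\,dB_t,\qquad \bar y_t(z)=\mathbb E_{P^\pi}[Y\mid Z_t=z], \tag{2}
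$$

started from the first marginal of $\pi$. We use three known facts (Gyöngy, 1986; Shi et al., 2023).

- $M^\pi$ and $P^\pi$ have the same one-time marginals.
- The time reversal of $M^\pi$ is the Markovian projection of the time reversal of $P^\pi$.
- The endpoint law $\mathcal M\pi$ of $M^\pi$ satisfies $H(\mathcal M\pi|\pi^*)\le H(M^\pi|P^{\pi^*})\le H(\pi|\pi^*)$.

IMF on samples is the iteration $\gamma^{k+1}=\mathcal M\gamma^k$. As in Maeda et al. (2025), each regression is solved exactly over all functions.

## 3 Main Results

### 3.1 The Two-Sample Model in High Dimension

**Assumption 1.** The marginals are $\mu=\bar\mu^{\otimes N}$ and $\nu=\bar\nu^{\otimes N}$, for fixed laws $\bar\mu,\bar\nu$ on $\mathbb R^p$. The dimension $d=pN$ tends to infinity, and

$$
N^{-1}\log m\to\alpha\in(0,\infty),\qquad N^{-1}\log n\to\beta\in(0,\infty).
$$

**Assumption 2.** One of the following holds.

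- **(G)** $\bar\mu=\mathcal N(0,\operatorname{diag}(a_l^2))$ and $\bar\nu=\mathcal N(0,\operatorname{diag}(b_l^2))$, with $a_l,b_l\ge0$ and $a_1b_1>0$.
- **(C)** $\bar\mu$ and $\bar\nu$ are atomless and compactly supported.

Both assumptions are in force throughout. From now on $\pi$ is a coupling of $\bar\mu$ and $\bar\nu$, and $\pi^*$ is their EOT coupling. We call $\pi$ *admissible* if it is equivalent to $\bar\mu\otimes\bar\nu$ and is Gaussian in case (G), or has bounded log-density in case (C).

For a sample coupling $\gamma$, let $\mathbb P^\gamma$ be the law of $(\mathcal D,\mathsf i,\mathsf j)$, where $(\mathsf i,\mathsf j)\sim\gamma$ given the data. We compare it with the *planted law* $\mathbb Q^\pi$. Under $\mathbb Q^\pi$, the indices are uniform, $(\mathbf X_{\mathsf i},\mathbf Y_{\mathsf j})\sim\pi^{\otimes N}$, and all other samples are independent.

**Definition.** A sequence of sample couplings has *state* $\pi$ if $\mathbb P^\gamma\preceq\mathbb Q^\pi$.

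In that case, the empirical distribution of the $N$ letter pairs of $(\mathbf X_{\mathsf i},\mathbf Y_{\mathsf j})$ converges to $\pi$ in probability. Couplings with different states are therefore asymptotically at total variation distance one. We also measure the error by

$$
\mathcal E(\gamma)=N^{-1}\,\mathbb E\,H(\gamma|\gamma^*).
$$

**Proposition 1 (Sinkhorn benchmark).** Let $\pi$ be admissible.

1. If $\min(\alpha,\beta)>I(\pi)$, some sample coupling has state $\pi$. For $\pi=\pi^*$, the coupling $\gamma^*$ does.
2. If $\min(\alpha,\beta)<I(\pi)$, no sample coupling has letter frequencies converging to $\pi$.
3. If $\min(\alpha,\beta)>I(\pi^*)$ and $\gamma$ has state $\pi$, then $\mathcal E(\gamma)\to H(\pi|\pi^*)$.

### 3.2 One Iteration on Samples

For $t\in(0,1)$, define under $P^\pi$

$$
F^x_t=\alpha-I(X;Z_t),\qquad F^y_t=\beta-I(Y;Z_t),\qquad F^{xy}_t=\alpha+\beta-I(X;Y)-I(X,Y;Z_t),
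$$

and put $g_\pi(t)=\min(F^x_t,F^y_t,F^{xy}_t)$. The chain rule gives

$$
F^{xy}_t=F^x_t+F^y_t-I(X;Y\mid Z_t). \tag{3}
$$

The function $g_\pi$ is continuous. Since the marginals are atomless, lower semicontinuity of mutual information gives $F^x_t\to-\infty$ as $t\to0$ and $F^y_t\to-\infty$ as $t\to1$, uniformly in $\pi$. We call $\{g_\pi>0\}$ the *window* of $\pi$.

For $0<u\le v<1$, define a coupling $T_{u,v}\pi$ in three steps.

1. Draw $(X,Y,Z_u)$ from $P^\pi$.
2. Run (2) from $Z_u$ until time $v$, and call the result $\tilde Z_v$.
3. Draw a new pair $(X',Y')$ from the $P^\pi$-conditional law of $(X,Y)$ given $Z_v=\tilde Z_v$.

Then $T_{u,v}\pi$ is the law of $(X,Y')$.

**Theorem 1 (Law of one iteration).** Let $\gamma$ have an admissible state $\pi$.

1. If $g_\pi<0$ on $(0,1)$, then $\mathcal M\gamma$ has state $\pi$.
2. Suppose that $g_\pi>0$ on $(u,v)$ and $g_\pi<0$ outside $[u,v]$, where $u<v$. Put $\pi'=T_{u,v}\pi$, and suppose that

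$$
I(\pi')>I(\pi),\qquad\text{or}\qquad F^{xy}_u>F^x_u\ \text{ and }\ F^{xy}_v>F^y_v. \tag{4}
$$

Then $\mathcal M\gamma$ has the admissible state $\pi'$.

### 3.3 The Sample Threshold

With mutual informations computed under the true bridge $P^{\pi^*}$, set

$$
\Theta=\max_{0<t<1}\ \min\big\{\alpha-I(X;Z_t),\ \beta-I(Y;Z_t)\big\}.
$$

In case (G), define a deterministic recursion from $\pi_0=\bar\mu\otimes\bar\nu$. As long as the window of $\pi_k$ is nonempty, it is an interval $(u_k,v_k)$ by Lemma 1 below, and we put $\pi_{k+1}=T_{u_k,v_k}\pi_k$. Let $K\le\infty$ be the first index with an empty window. We say there is a *tie* if $K<\infty$ and $\max g_{\pi_K}=0$.

The recursion is explicit. In a coordinate with variances $a^2,b^2$ and covariance $q$, put

$$
A_t=(1-t)a^2+tq,\qquad B_t=(1-t)q+tb^2,\qquad V_t=(1-t)^2a^2+t^2b^2+t(1-t)(2q+\varepsilon).
$$

The covariance after applying $T_{u,v}$ is

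$$
q'=\frac{A_uB_v}{\sqrt{V_uV_v}}\exp\Big(-\frac\varepsilon2\int_u^v\frac{dt}{V_t}\Big). \tag{5}
$$

**Theorem 2 (Gaussian marginals).** Assume (G), and start IMF from $\gamma^0_{ij}=1/(mn)$. Then $\gamma^k$ has state $\pi_k$ for every finite $k\le K$. Moreover:

1. If $\Theta>0$, then $K=\infty$, and there is $r<1$ such that for every $k$,
$$
\lim_{N\to\infty}\mathcal E(\gamma^k)=H(\pi_k|\pi^*)\le Cr^k.
$$
2. If $\Theta<0$, then $K<\infty$ and $\pi_K\ne\pi^*$. Unless there is a tie, for some $c>0$ and all large $N$,
$$
\mathbb E\max_{K\le k\le e^{cN}}\mathrm{TV}(\gamma^k,\gamma^K)\le e^{-cN}.
$$
3. If $\Theta<0$ and $\min(\alpha,\beta)>I(\pi^*)$, there is $h>0$ such that $\liminf_N\mathcal E(\gamma^k)\ge h$ for every fixed $k$. Unless there is a tie, this also holds for $k=\lfloor e^{cN}\rfloor$.

The threshold is not special to Gaussians.

**Theorem 3 (General factors).** Assume (C). There are $h>0$ and $r<1$ such that the following holds whenever $\gamma^0$ has an admissible state $\pi_0$ with $H(\pi_0|\pi^*)<h$.

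1. If $\Theta>0$, every $\gamma^k$ has a state $\pi_k$, and $H(\pi_k|\pi^*)\le r^kH(\pi_0|\pi^*)$.
2. If $\Theta<0$, every $\gamma^k$ has state $\pi_0$.

When $\min(\alpha,\beta)>I(\pi^*)$, one such $\gamma^0$ is the empirical EOT coupling for a regularization close to $\varepsilon$.

Three consequences deserve mention. (1) The failure is caused by sampling. Population IMF is (5) with $u=0$ and $v=1$, and it converges geometrically in every dimension. (2) An arbitrarily short window changes the covariance by an amount of order one, as (8) below shows. The iteration can therefore jump into the region where the window is closed. (3) By Section 2.3, the normalized expected relative entropy of the learned diffusion $M^{\gamma^k}$ with respect to $P^{\gamma^*}$ lies between $\mathcal E(\gamma^{k+1})$ and $\mathcal E(\gamma^k)$. The same threshold thus governs the path measures.

## 4 Examples

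### 4.1 Standard Gaussian Marginals

Let $p=1$ and $a=b=1$. The true correlation is $\rho=(\sqrt{\varepsilon^2+4}-\varepsilon)/2$. By the Markov property, $\operatorname{corr}(X,Z_t)\operatorname{corr}(Z_t,Y)=\rho$, and the first factor ranges over $(\rho,1)$. The two requirements become

$$
\text{Sinkhorn: }\ \min(1-e^{-2\alpha},\,1-e^{-2\beta})>\rho^2,\qquad
\text{IMF: }\ (1-e^{-2\alpha})(1-e^{-2\beta})>\rho^2.
$$

They agree in the limit $\alpha\to\infty$, so the gap is specific to the two-sample problem.

For $m=n$, the thresholds are $(1-\rho^2)^{-d/2}$ and $(1-\rho)^{-d/2}$. The window of $\pi_0$ is empty below $(1+2/\varepsilon)^{d/4}$. Ties occur for at most countably many $\alpha$ (Remark 1). For $\varepsilon=1$ we obtain the following regimes, with rounded endpoints.

| $n^{1/d}$ | Sinkhorn | IMF from the independent coupling |
|---|---|---|
| below 1.272 | inconsistent | does not move |
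| 1.272 to 1.316 | consistent | does not move |
| 1.316 to 1.618 | consistent | moves, then stops short of $\rho$ |
| above 1.618 | consistent | converges geometrically |

### 4.2 Intrinsic Dimension

Let $a_l=1$ for all $l$, $b_1=1$, and $b_l=0$ for $l>1$. The target has intrinsic dimension $d_\nu=N$, and $p=d/d_\nu$. The Sinkhorn threshold $I(\pi^*)$ does not depend on $p$.

Put $s=t/(1-t)$. For $s\ge1$, under the true bridge,

$$
I(X;Z_t)=\frac{p-1}2\log\Big(1+\frac1{\varepsilon s}\Big)+O(1),\qquad I(Y;Z_t)=\frac12\log s+O(1).
$$

At $s=p$, both quantities are at most $\frac12\log p+O(1)$. The first is at least of order $\log^2p$ when $s\le p/\log^2p$. Otherwise the second is at least $(\frac12-o(1))\log p$. For $m=n$, the IMF threshold is therefore $(d/d_\nu)^{(1/2+o(1))d_\nu}$, where $o(1)$ refers to $p\to\infty$ after $N\to\infty$.

## 5 Conclusion and Discussion

IMF improves a coupling by switching between bridges, which requires a time at which both endpoints are ambiguous. On samples, this takes exponentially more data than consistency of the limit does. Guarantees for the Sinkhorn bridge therefore do not transfer to IMF with its usual initialization and a polynomial iteration budget.

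Our results concern exact regression and product marginals. A network of limited capacity may be unable to identify the endpoints, and quantifying the benefit of that restriction is a natural next question. Two cases also remain open within our model: the trajectory from the independent coupling for general non-Gaussian factors, and exponentially long runs at a tie.

# Appendix

## A Omitted Proofs

We extend the planted law to include an observation. A *triple* is a law of $(X,Y,U)$, with $X\sim\bar\mu$ and $Y\sim\bar\nu$, that has a density $\ell_{xy}$ with respect to the product of its three marginals. We require $\mathbb E\,\ell_{xy}(X,Y,U)^\theta<\infty$ for some $\theta>0$.

Let $\ell_x$ and $\ell_y$ be the corresponding densities of $(X,U)$ and $(Y,U)$. Put $D_S=\mathbb E\log\ell_S$ for $S\in\{x,y,xy\}$. The *margins* of the triple are

$$
f_x=\alpha-D_x,\qquad f_y=\beta-D_y,\qquad f_{xy}=\alpha+\beta-D_{xy}.
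$$

Under its planted law, $(\mathsf i,\mathsf j)$ is uniform, the letters of $(\mathbf X_{\mathsf i},\mathbf Y_{\mathsf j},\mathbf U)$ are independent copies of the triple, and the other samples are independent. The triple $(X,Y,Z_t)$ has margins $F^S_t$, and we write $\mathbb Q_t$ for its planted law.

Lemma 3 verifies the moment condition for every triple used below. We let $R$ be the largest norm of a sample.

### A.1 Proof of Theorem 1

Extend $\mathbb P^\gamma$ to a law $\mathbb P$ by attaching a Brownian bridge $\mathbf Z$ from $\mathbf X_{\mathsf i}$ to $\mathbf Y_{\mathsf j}$. Let $\mathbb M$ be the law of $(\mathcal D,\mathbf Z)$ when $\mathbf Z\sim M^\gamma$. These two laws agree on $(\mathcal D,\mathbf Z_t)$ for each $t$. By (1), estimates that are negligible under $\mathbb Q_t$ uniformly in $t$ are also uniformly negligible under $\mathbb P$. For part 1, set $u=v=1/2$.

**Step 1: Outside the window.** Given the data, $P^\gamma$ has drift $(\mathbb E[\mathbf Y_{\mathsf j}\mid\mathcal D,\mathsf i,\mathbf Z_t]-\mathbf Z_t)/(1-t)$ in its natural filtration. It differs from the drift of $M^\gamma$ by $\Delta_t/(1-t)$, where

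$$
\Delta_t=\mathbb E[\mathbf Y_{\mathsf j}\mid\mathcal D,\mathsf i,\mathbf Z_t]-\mathbb E[\mathbf Y_{\mathsf j}\mid\mathcal D,\mathbf Z_t].
$$

Suppose that, given $(\mathcal D,\mathbf Z_t)$, one of the two indices can be guessed with error probability $e$. Since $\Delta_t$ is conditionally centered,

$$
\mathbb E\big[|\Delta_t|^2\mid\mathcal D,\mathbf Z_t\big]\le4R^2e. \tag{6}
$$

For a guess of $\mathsf j$, this follows by bounding the left side by the conditional variance of $\mathbf Y_{\mathsf j}$.

Fix $\delta>0$. For $t$ below a small constant $t_0$, Lemma 4 shows that $\mathbf X_{\mathsf i}$ is the source sample nearest to $\mathbf Z_t$, off a negligible event. On $[t_0,u-\delta]$, Lemma 5 recovers one of the indices. Hence $\mathbb E|\Delta_t|^2$ is uniformly negligible on $(0,u-\delta]$. By Girsanov's theorem and Pinsker's inequality, $\mathbb P$ and $\mathbb M$ are at negligible total variation distance on $[0,u-\delta]$.

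On $[u-\delta,u]$ we have $|\Delta_t|\le2R$. By Lemmas 4 and 8, this interval multiplies $d\mathbb M/d\mathbb P$ by at most $e^{C\delta N}$, off an $\mathbb M$-negligible event. Since $\delta$ is arbitrary, $\mathbb M\preceq\mathbb P$ on $[0,u]$. By time reversal, the same holds on $[v,1]$.

Under $\mathbb M$, let $\mathsf i$ and $\mathsf j'$ index the initial and final points. Their conditional law is $\mathcal M\gamma$. Draw an auxiliary target index $\mathsf j$ from its $\mathbb P$-conditional law given $(\mathcal D,\mathsf i,\mathbf Z_u)$. Likewise, draw a source index $\mathsf i'$ given $(\mathcal D,\mathsf j',\mathbf Z_v)$. Then

$$
\operatorname{Law}(\mathcal D,\mathsf i,\mathsf j,\mathbf Z_u)\preceq\mathbb Q_u,\qquad
\operatorname{Law}(\mathcal D,\mathsf i',\mathsf j',\mathbf Z_v)\preceq\mathbb Q_v. \tag{7}
$$

By the Markov property, the two pairs are conditionally independent given $(\mathcal D,\mathbf Z_v)$.

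In part 1, Lemma 5 applies to both pairs with the same decoder. Off a negligible event, $\mathsf i=\mathsf i'$ or $\mathsf j=\mathsf j'$. Then $(\mathsf i,\mathsf j')$ is one of the two pairs, and (7) proves part 1. We continue with part 2.

**Step 2: Inside the window.** Apply the population regression function $\bar y_t$ letter by letter, and put

$$
\Gamma_t=\mathbb E_{\mathbb P}[\mathbf Y_{\mathsf j}\mid\mathcal D,\mathbf Z_t]-\bar y_t(\mathbf Z_t).
$$

For $t\in[u+\delta,v-\delta]$, draw two index pairs independently from the $\mathbb P$-posterior given $(\mathcal D,\mathbf Z_t)$. Denote their target indices by $\mathsf j_1,\mathsf j_2$. Then $|\Gamma_t|^2$ is the conditional expectation of

$$
O_t=\big\langle\mathbf Y_{\mathsf j_1}-\bar y_t(\mathbf Z_t),\ \mathbf Y_{\mathsf j_2}-\bar y_t(\mathbf Z_t)\big\rangle.
$$

All three margins are positive. By Lemma 7, the joint law is $\preceq$ a law under which $O_t$ is a sum of $N$ i.i.d. centered subexponential variables. Thus $\{O_t>\delta N\}$ is negligible. Since $\mathbb E\,O_t^2=O(N^2)$, the Cauchy–Schwarz and Jensen inequalities show that $\mathbb E(|\Gamma_t|^2-\delta N)_+$ is negligible, uniformly on this interval.

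On all of $[u,v]$, we have $|\Gamma_t|\le R+C(\sqrt N+|\mathbf Z_t|)$, so $\mathbb E(|\Gamma_t|^2-CN)_+$ is uniformly negligible. Both estimates involve only one-time marginals, and therefore hold under $\mathbb M$. Hence

$$
\int_u^v|\Gamma_t|^2dt\le C\delta N
$$

off an $\mathbb M$-negligible event.

The drift of $M^\gamma$ differs from that of $N$ independent copies of (2) by $\Gamma_t/(1-t)$. Apply Lemma 8, multiply by the density bound from the first half of (7), and let $\delta\to0$. We conclude that $\operatorname{Law}(\mathcal D,\mathsf i,\mathsf j,\mathbf Z_v)$ is $\preceq$ the planted law of $(X,Y,\tilde Z_v)$.

**Step 3: The final pair is new.** Let $W$ stand for $X$, $Y$ or $(X,Y)$, according to $S$. The margins of $(X,Y,\tilde Z_v)$ are

$$
F^S_u+I(W;Z_u)-I(W;\tilde Z_v).
$$

Here $F^S_u\ge0$, and the difference is nonnegative by data processing.

If the difference vanishes, then $\operatorname{Law}(W|Z_u)=\operatorname{Law}(W|\tilde Z_v)$ almost surely. Since $u<v$, the law of $(Z_u,\tilde Z_v)$ is equivalent to the product of its marginals. The conditional law is then constant, so $I(W;Z_u)=0$. This is impossible for $W=(X,Y)$, and it gives $F^S_u>0$ in the other two cases. All margins are therefore positive.

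Lemma 7 now shows that $\mathsf i\ne\mathsf i'$ and $\mathsf j\ne\mathsf j'$ off a negligible event. It also shows that the law of the data and the four indices is $\preceq$ the law in which $(\mathbf X_{\mathsf i},\mathbf Y_{\mathsf j},\mathbf X_{\mathsf i'},\mathbf Y_{\mathsf j'})$ is planted with the letter law $(X,Y,X',Y')$ of Section 3.2.

**Step 4: Removing the auxiliary indices.** Consider the triple $(X',Y,U)$ with $U=(X,Y')$. If its margins are positive, apply Lemma 6 to the samples other than $\mathbf X_{\mathsf i}$ and $\mathbf Y_{\mathsf j'}$. It shows that, after $\mathsf i'$ and $\mathsf j$ are discarded, the planted law of Step 3 is at negligible total variation distance from $\mathbb Q^{\pi'}$. This proves the theorem, so it remains to check the margins.

The variables $(X,Y)$, $Z_u$, $\tilde Z_v$, $(X',Y')$ form a Markov chain. Put $\kappa=I(\pi')-I(\pi)$. Then

$$
\begin{aligned}
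D_y&=I(\pi)+I(Y;Y'|X)\le I(\pi)+I(\tilde Z_v;Y'|X)=I(\tilde Z_v;Y')-\kappa,\\
D_x&=I(\pi)+I(X';X|Y')\le I(\pi)+I(Z_u;X|Y')=I(Z_u;X)-\kappa,\\
D_{xy}&=2I(\pi)+I(X,Y;X',Y')-I(\pi')\le I(\pi)+I(X,Y;Z_u)-\kappa.
\end{aligned}
$$

Since $g_\pi(u)=g_\pi(v)=0$, each margin is at least $\kappa$. This covers the first alternative in (4).

For the second alternative, data processing gives

$$
\begin{aligned}
D_y&\le I(Y;X,Z_u)=\beta-(F^{xy}_u-F^x_u)<\beta,\\
D_x\le D_{xy}-D_y&=I(X';X,Y,Y')\le I(X';Y',\tilde Z_v)=\alpha-(F^{xy}_v-F^y_v)<\alpha.
\end{aligned}
$$

Again all margins are positive. Admissibility of $\pi'$ is part of Lemma 3. ∎

### A.2 Proof of Theorem 2

In each coordinate, the optimal covariance $q^*$ is the nonnegative root of

$$
\chi(q)=a^2b^2-q^2-\varepsilon q.
$$

By Lemma 1 below, the covariances of $\pi_k$ increase strictly and remain below $q^*$ in every coordinate with $ab>0$. Hence $I(\pi_{k+1})>I(\pi_k)$. Since $\mathbb P^{\gamma^0}=\mathbb Q^{\pi_0}$, Theorem 1 gives the states by induction.

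**Convergence.** Under $\pi^*$, (3) reads $F^{xy}=F^x+F^y$. Thus $\max g_{\pi^*}$ has the sign of $\Theta$. If $\Theta>0$, the inequality $g_{\pi_k}\ge g_{\pi^*}$ shows that $K=\infty$.

Whenever $K=\infty$, the nested compact intervals $[u_k,v_k]$ have a common point $t$. Since $\chi(q)\ge\varepsilon(q^*-q)$, (8) gives

$$
q^*-q_{k+1}\le\Big(1-\frac{\varepsilon t(1-t)}{V_t(q^*)}\Big)(q^*-q_k).
$$

So $\pi_k\to\pi^*$ geometrically, and $g_{\pi^*}(t)\ge0$.

If $\Theta>0$, data processing gives $\min(\alpha,\beta)>I(\pi^*)$, and Proposition 1 completes part 1. If $\Theta<0$, the preceding argument forces $K<\infty$. Without a tie, Lemma 2 below proves part 2. The iterate at $k=\lfloor e^{cN}\rfloor$ then has state $\pi_K$. Part 3 follows from Proposition 1 and the monotonicity of $\mathcal E(\gamma^k)$ in $k$.

**The tie case.** Here $g_{\pi_K}$ vanishes at a single point $u$. Put $\pi^+=T_{u,u}\pi_K$. By Lemma 1, $\pi^+\ne\pi^*$ and $g_{\pi^+}<0$ everywhere. We show by induction on $k\ge K$ that

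$$
\mathbb P^{\gamma^k}\preceq\tfrac12(\mathbb Q^{\pi_K}+\mathbb Q^{\pi^+}).
$$

A test based on $|\mathbf Z_t|^2/N$ distinguishes the two components with negligible error, uniformly on compact subsets of $(0,1)$. Applying this test before decoding, Step 1 above yields (7) for the mixture, with $v=u$.

If the two index pairs share an index, then $(\mathsf i,\mathsf j')$ is one of them, and the claim holds on that event. When the test at time $u$ selects $\pi^+$, Lemma 5 shows that they do share an index, off a negligible event. On the remaining event, the test selects $\pi_K$ and the indices are distinct. The first assertion of Lemma 7 and Step 4, with $\kappa>0$, show that this part of the law is $\preceq\mathbb Q^{\pi^+}$. This completes the induction.

The proof of Proposition 1(3) now gives part 3 with $h=\min\{H(\pi_K|\pi^*),H(\pi^+|\pi^*)\}$. ∎

**Lemma 1.** Assume (G), and let $\pi$ be a Gaussian coupling with independent coordinates and covariances $0\le q\le q^*$.

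1. $T_{u,v}\pi$ has independent coordinates with covariances (5). If $ab>0$ and $q<q^*$, then for each $t\in[u,v]$,
$$
q+\frac{t(1-t)\chi(q)}{V_t}\le q'<q^*. \tag{8}
$$
2. $g_\pi(t)$ is strictly decreasing in each covariance with $ab>0$, and strictly quasi-concave in $t$.

*Proof.* We have $A_t=\operatorname{Cov}(X,Z_t)$, $B_t=\operatorname{Cov}(Y,Z_t)$ and $V_t=\operatorname{Var}(Z_t)$. The drift in (2) is $(\dot V_t-\varepsilon)z/(2V_t)$, and $\mathbb E[Y'|\tilde Z_v]=B_v\tilde Z_v/V_v$. This gives (5). If $ab=0$, then $q=q'=0$. Otherwise, direct expansion gives

$$
A_tB_t-qV_t=t(1-t)\chi(q),\qquad
\partial_v\log q'=\frac{(1-v)\chi(q)}{B_vV_v},\qquad
\partial_u\log q'=-\frac{u\,\chi(q)}{A_uV_u}. \tag{9}
$$

So $q'$ increases with the interval $[u,v]$. Its value at $u=v=t$ is the lower bound in (8). Its value for the full interval is

$$
\Phi(q)=ab\exp\Big(-\frac\varepsilon2\int_0^1\frac{dt}{V_t}\Big).
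$$

The function $\Phi$ is strictly increasing, and (9) gives $\Phi(q^*)=q^*$. This proves part 1.

For part 2, a coordinate with $ab>0$ contributes

$$
\frac12\log\Big(1+\frac{B_t^2/b^2}{(1-t)^2(a^2-q^2/b^2)+\varepsilon t(1-t)}\Big)
$$

to $I(Y;Z_t)$, and a symmetric term to $I(X;Z_t)$. With $s=t/(1-t)$, it contributes $\frac12\log\big((a^2/s+b^2s+2q+\varepsilon)/\varepsilon\big)$ to $I(X,Y;Z_t)$. These terms and $I(X;Y)$ increase strictly with $q$.

By (5) and (9), $B_t/\sqrt{V_t}$ has a positive derivative in $t$, and $A_t/\sqrt{V_t}$ has a negative one. The contribution to $I(X,Y;Z_t)$ is strictly convex in $\log s$. Coordinates with $ab=0$ satisfy the same statements weakly. Hence each $F^S_t$ is strictly quasi-concave in $t$, and so is their minimum. ∎

Theorem 1 can be iterated only a bounded number of times. The next lemma reaches exponentially many iterations through an estimate that is uniform over all sample couplings.

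**Lemma 2.** Let $\pi$ be as in Lemma 1, with $g_\pi<0$ on $(0,1)$. If $\gamma$ has state $\pi$, then $\mathbb E\max_{k\le e^{cN}}\mathrm{TV}(\mathcal M^k\gamma,\gamma)$ is negligible for some $c>0$.

*Proof.* Write $\mathbf x^l\in\mathbb R^N$ for the $l$-th coordinates of the letters of $\mathbf x$. Given $(i,j)$ and $(\mathbf z,t)$, define $\boldsymbol\xi$ by

$$
\mathbf z=(1-t)\mathbf X_i+t\mathbf Y_j+\sqrt{\varepsilon t(1-t)}\,\boldsymbol\xi .
$$

Fix $\delta\in(0,1)$. We say that $(i,j)$ *fits* $(\mathbf z,t)$ if, for every $l$, the five numbers

$$
|\mathbf X_i^l|^2-Na_l^2,\quad|\mathbf Y_j^l|^2-Nb_l^2,\quad|\boldsymbol\xi^l|^2-N,\quad\langle\boldsymbol\xi^l,\mathbf X_i^l\rangle,\quad\langle\boldsymbol\xi^l,\mathbf Y_j^l\rangle
$$

have absolute value at most $\delta N$. We call $(\mathbf z,t)$ *ambiguous* unless all fitting pairs have the same $i$, or all have the same $j$. These definitions do not involve any coupling.

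*The true pair fits under every coupling.* Off a negligible set of data, $R\le C\sqrt N$, and the fraction of samples that violate the norm conditions is negligible. Sample couplings have uniform marginals, and $\boldsymbol\xi$ is standard Gaussian under a bridge. For such data, the true pair therefore fails to fit $(\mathbf Z_t,t)$ with probability at most $e^{-c_1N}$, for every sample coupling and every $t$.

*Ambiguity is negligible under $\mathbb Q_t$, uniformly in $t$.* A fitting pair satisfies $|\mathbf z-\mathbf X_i|\le C\sqrt{tN}$. Lemma 4 thus settles $t\le t_0$, for a small $t_0$ independent of $\delta$. The case $t\ge1-t_0$ is symmetric. For the other times, every fitting pair satisfies

$$
\frac{|\mathbf z^l|^2}N=(1-t)^2a_l^2+t^2b_l^2+t(1-t)\Big(\frac{2\langle\mathbf X_i^l,\mathbf Y_j^l\rangle}N+\varepsilon\Big)+O(\delta).
$$

All fitting pairs therefore have the same normalized inner products as the planted pair, up to $O(\delta)$. Off a negligible event, their normalized Gram matrices with $\mathbf Z_t$ are within $O(\delta)$ of the covariances of $(X,Y,Z_t)$. The normalized log-likelihoods in Lemma 5 are affine functions of these Gram matrices. For small $\delta$, every fitting pair thus belongs to the list of Lemma 5, whose members share an index.

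*A set of pairs that retains its mass.* For a small $c_2>0$, let $\mathcal G$ be the set of pairs $(i,j)$ with two properties:

- The bridge from $\mathbf X_i$ to $\mathbf Y_j$ spends expected time at most $e^{-c_2N}$ at ambiguous points.
- $\mathbf Y_j$ is at distance at least $1$ from the other target samples.

By Markov's inequality and Lemma 4, $\{(\mathsf i,\mathsf j)\notin\mathcal G\}$ is $\mathbb Q^\pi$-negligible. Hence $\mathbb E\,\gamma(\mathcal G^c)$ is negligible.

Fix data as above and any sample coupling $\tilde\gamma$. Write $P=P^{\tilde\gamma}$ and $M=M^{\tilde\gamma}$. At an unambiguous point, guess the index shared by the fitting pairs and apply (6). At an ambiguous point, use $|\Delta_t|\le2R$. For some $c_3>0$ independent of $\tilde\gamma$, this gives

$$
\mathbb E_P\Big[1_{\mathcal G}(\mathsf i,\mathsf j)\int_0^1|\Delta_t|^2dt\Big]\le\zeta^4,\qquad\zeta=e^{-c_3N}.
$$

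Put $\tau=1-\zeta$ and $\mathcal A_t=\int_0^t|\Delta_s|^2/(\varepsilon(1-s)^2)\,ds$. Then

$$
P\big((\mathsf i,\mathsf j)\in\mathcal G,\ \mathcal A_\tau\ge\zeta\big)\le\zeta/\varepsilon .
$$

Stop the path at time $\tau$, or earlier if $\mathcal A$ reaches $\zeta$. The stopped laws have relative entropy at most $\zeta/2$. For every event $E$ determined by the path up to $\tau$, it follows that

$$
M(E)\ge P(E\cap\{\mathcal A_\tau<\zeta\})-\sqrt\zeta .
$$

For $\mathcal B\subset\mathcal G$, let $E$ be the event that $\mathbf Z_0=\mathbf X_i$ and $|\mathbf Z_\tau-\mathbf Y_j|<1/2$ for some $(i,j)\in\mathcal B$. Under both $P$ and $M$, the drift at time $t$ has expected norm at most $C\sqrt{N/(1-t)}$. Hence $\mathbb E|\mathbf Z_1-\mathbf Z_\tau|\le C\sqrt{N\zeta}$. Since the target samples occurring in $\mathcal G$ are isolated, we obtain

$$
(\mathcal M\tilde\gamma)(\mathcal B)\ge\tilde\gamma(\mathcal B)-e^{-c_4N}\qquad\text{for all }\tilde\gamma\text{ and all }\mathcal B\subset\mathcal G .
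$$

Iterating gives $\mathrm{TV}(\mathcal M^k\gamma,\gamma)\le\gamma(\mathcal G^c)+ke^{-c_4N}$, which proves the lemma. ∎

**Remark 1 (Ties in Section 4.1).** Let $p=1$, $a=b=1$ and $\alpha=\beta$. Each window is $(u,1-u)$, where $u<1/2$ is a simple root of $F^x$ or $F^{xy}$. Write $F^{xy}_{1/2}=2\alpha-D(q)$, with $D$ strictly increasing. By (3), a tie at step $K$ implies $2\alpha=D(q_K)$.

Fix $K\ge1$ and a choice of root at each earlier step. Then $q_K(\alpha)$ is analytic on the open set $\mathcal O$ where $2\alpha>D(q_j)$ for all $j<K$. Suppose that $2\alpha=D(q_K)$ throughout a component of $\mathcal O$. That component is bounded, because $q_K<q^*$. On it, (8) and $q_j\le\Phi^j(0)<q^*$ keep each $2\alpha-D(q_j)$ bounded away from zero. By induction on $j$, its right endpoint lies in $\mathcal O$, which is a contradiction. The solutions are therefore isolated in $\mathcal O$, and ties are countable.

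### A.3 Proof of Theorem 3

**The window near $\pi^*$.** Write $P^*=P^{\pi^*}$. Since $P^*$ is Markov, any path law $Q$ of finite relative entropy satisfies

$$
H(Q|P^*)=H(Q_{[0,t]}|P^*_{[0,t]})+H(Q_{[t,1]}|P^*_{[t,1]})-H(Q_t|P^*_t)+I_Q(Z_{[0,t]};Z_{[t,1]}\mid Z_t). \tag{10}
$$

In particular, $I(X;Y|Z_t)\le H(\pi|\pi^*)$ under $P^\pi$.

As $H(\pi|\pi^*)\to0$, the functions $F^x$ and $F^y$ converge in $C^1$ on compact subsets of $(0,1)$. Indeed, they are differences of averaged entropies of Gaussian mixtures with bounded centers. These entropies and their time derivatives are continuous in the mixing law. The conditional mixing laws converge in probability because $\pi\to\pi^*$ in total variation.

If $\Theta<0$, this convergence and the uniform divergence at the endpoints give $g_\pi<0$ for all $\pi$ near $\pi^*$. Theorem 1 then proves part 2.

Suppose that $\Theta>0$. Under $P^*$, the densities $p_t(\cdot|x)$ and $p_t$ of $Z_t$ solve the same Fokker–Planck equation. Hence

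$$
\frac d{dt}I(X;Z_t)=-\frac\varepsilon2\,\mathbb E\big|\nabla\log p_t(Z_t|X)-\nabla\log p_t(Z_t)\big|^2,
$$

which is negative whenever $I(X;Z_t)>0$. Thus $F^x$ has a unique zero $u^*$, and it is simple. By time reversal, $F^y$ has a unique simple zero $v^*$. Also $u^*<v^*$, because $\Theta>0$.

For $\pi$ near $\pi^*$, these zeros persist as nearby points $u,v$, and $g_\pi<0$ outside $[u,v]$. On $[u,v]$, the sum $F^x+F^y$ is bounded below by a positive constant. For small $h$, (3) shows that the window is $(u,v)$ and that the second alternative of (4) holds.

**Contraction.** Let $\tilde P$ follow $P^\pi$ until $u$ and (2) on $[u,v]$. After $v$, let it follow $P^\pi$ conditioned on the current position. Its endpoint law is $\pi'=T_{u,v}\pi$.

Compare (10) at $t=v$ for $\tilde P$ and $P^\pi$. The two middle terms agree. The first term is no larger for $\tilde P$, by Girsanov's theorem and Jensen's inequality. The last term vanishes for $\tilde P$. Therefore

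$$
H(\pi'|\pi^*)\le H(\pi|\pi^*)-I(X;Y|Z_v). \tag{11}
$$

We bound the last term by the perturbation argument of Holley and Stroock (1987). The posterior of $(X,Y)$ given $Z_v=z$ is $\varphi_z\pi$. Here $\varphi_z$ is $e^{-\langle x,y\rangle/\varepsilon}$ times a function of $x$ and a function of $y$. For $|z|\le1$, we have $C^{-1}\le\varphi_z\le C$.

Let $\omega_z$ be the product of the posterior marginals, divided by $\varphi_z$. Then $\omega_z=e^{f(x)+g(y)}\pi^*$ with $f,g$ bounded. Write $\tilde H(\sigma|\omega)=\int(\sigma\log(\sigma/\omega)-\sigma+\omega)$, whose integrand is nonnegative and homogeneous. Since $\pi$ and $\pi^*$ have the same marginals,

$$
I(X;Y|Z_v=z)=\tilde H(\varphi_z\pi|\varphi_z\omega_z)\ge\frac{\tilde H(\pi|\omega_z)}C
=\frac{H(\pi|\pi^*)+\tilde H(\pi^*|\omega_z)}C\ge\frac{H(\pi|\pi^*)}C .
$$

Also $P^\pi(|Z_v|\le1)\ge c$. These constants are uniform because $v$ stays near $v^*$. Thus (11) is a contraction. It preserves the condition $H(\pi|\pi^*)<h$, and part 1 follows from Theorem 1 by induction. ∎

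### A.4 Proof of Proposition 1

Let $w=d\pi/d(\bar\mu\otimes\bar\nu)$ and $\lambda_{ij}=w^{\otimes N}(\mathbf X_i,\mathbf Y_j)/(mn)$. With $H(\gamma|\lambda)=\sum\gamma_{ij}\log(\gamma_{ij}/\lambda_{ij})$, we have

$$
H(\mathbb P^\gamma|\mathbb Q^\pi)=\mathbb E\,H(\gamma|\lambda),\qquad\max_{ij}|\log\lambda_{ij}|\le C(N+R^2).
$$

**Part 1.** Let $e$ be the sum of the $\ell^1$ errors of the two marginals of $\lambda$. Apply Lemma 6 to $(X^\circ,Y,U=X)$, where $X^\circ$ is independent of $(X,Y)$, and to the symmetric triple. This shows that $\mathbb E\,e$ is negligible.

Round as in Altschuler et al. (2017). Scaling down the excessive rows and then the excessive columns gives $\lambda'\le\lambda$. Adding a nonnegative matrix $\sigma$ of mass at most $\min(1,2e)$ completes it to a sample coupling. For $s=e^{-N}$, the log-sum inequality gives

$$
H(\lambda'+\sigma|\lambda)\le H(\lambda'|(1-s)\lambda)+H(\sigma|s\lambda)\le2s+C\min(1,2e)(N+R^2).
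$$

The right side has negligible expectation. By Pinsker's inequality, the sample coupling that minimizes $H(\cdot|\lambda)$ has state $\pi$. For $\pi=\pi^*$, this minimizer is $\gamma^*$.

**Part 2.** Given the data, $\mathsf i$ is uniform. Hence $\mathbf X_{\mathsf i}\sim\mu$ is independent of the target sample, and $I(\mathbf X_{\mathsf i};\mathbf Y_{\mathsf j})\le\log n$. By symmetry, this information is also at most $\log m$. Since the marginals are products, it is at least $N\,I(\bar\pi_N)$, where $\bar\pi_N$ is the average law of a letter pair. Lower semicontinuity proves the claim.

**Part 3.** Let $w^*,\lambda^*$ correspond to $\pi^*$. Then $H(\gamma|\gamma^*)=H(\gamma|\lambda^*)-H(\gamma^*|\lambda^*)$, and the last term has expectation $o(1)$ by part 1. Thus

$$
N\mathcal E(\gamma)=H(\mathbb P^\gamma|\mathbb Q^\pi)+\mathbb E\log(w/w^*)^{\otimes N}(\mathbf X_{\mathsf i},\mathbf Y_{\mathsf j})+o(1).
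$$

The first term is $o(N)$ by (1) and the bound on $\log\lambda$. The second is $NH(\pi|\pi^*)+o(N)$, by Cramér's bound and uniform integrability.

If $\mathbb P^\gamma$ is only $\preceq$ a mixture of two planted laws, split according to the letter frequencies. The same computation on each part gives the smaller of the two relative entropies as a lower limit. ∎

## B Technical Lemmas

### B.1 Integrability and Sample Geometry

**Lemma 3.** If $\pi$ is admissible, so is $T_{u,v}\pi$. The laws of $(X,Y,Z_t)$, $(X,Y,\tilde Z_v)$ and $(X',Y,(X,Y'))$ are triples. For the first, the moment bound is uniform for $t$ in compact subsets of $(0,1)$.

*Proof.* In case (G), each law is Gaussian and equivalent to the product of its marginals. Its log-density is quadratic, which gives the moment condition.

In case (C), the conditional density of $Z_t$ given $(x,y)$, divided by its marginal density, lies between $e^{\pm C(1+|z|)}$. This handles the first triple. The second follows by data processing for Rényi divergence. Given $(X,Y)$, the variable $\tilde Z_v$ has uniformly Gaussian tails, since its drift is linear plus bounded. Integrating the density ratio shows that $(X,Y,X',Y')$ has a density bounded above and below with respect to the product of its marginals. The remaining claims follow. ∎

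**Lemma 4.** We have $\mathbb E R^4=O(N^2)$, and $R\le C\sqrt N$ off a negligible event. There is $r_0>0$ such that, under any $\mathbb P^\gamma$ or $\mathbb Q^\pi$ and off a negligible event, $\mathbf X_{\mathsf i}$ is at distance at least $r_0\sqrt N$ from the other source samples. The same holds for $\mathbf Y_{\mathsf j}$.

*Proof.* The bounds on $R$ follow from sub-Gaussian tails and a union bound over exponentially many samples. The index $\mathsf i$ is independent of the source sample. Another source sample therefore lies within $r_0\sqrt N$ of $\mathbf X_{\mathsf i}$ with probability at most

$$
m\big(e^{sr_0^2}\,\mathbb E\,e^{-s|X-X^\circ|^2}\big)^N,
$$

where $X,X^\circ$ are independent with law $\bar\mu$. Since $\bar\mu$ is atomless, the expectation tends to zero as $s\to\infty$. Choose $s$ large and then $r_0$ small. ∎

### B.2 Lemmas on Planted Laws

Fix a triple. Let $L_S(i,j)$ be the product of $\ell_S$ over the letters of $(\mathbf X_i,\mathbf Y_j,\mathbf U)$. Let $\mathbb N$ be the law under which $\mathcal D$ and $\mathbf U$ are independent. The planted law has density $\lambda_{ij}=L_{xy}(i,j)/(mn)$ with respect to $\mathbb N$ times counting measure.

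Under the triple, $\mathbb E\,\ell_S^\theta\le\mathbb E\,\ell_{xy}^\theta$ and $\mathbb E\,\ell_S^{-1}\le1$. Cramér's bound therefore gives, for every $\eta>0$ and off a negligible event,

$$
|\log L_S(\mathsf i,\mathsf j)-ND_S|\le\eta N\qquad\text{for all }S. \tag{12}
$$

The following estimates are uniform over families with a common moment bound and common bounds on the margins. In Lemma 7, they also require common bounds in (1).

**Lemma 5 (Decoding).** Suppose that $\min_Sf_S<0$. For small $\eta$, consider the list of pairs with $\log L_S(i,j)\ge N(D_S-\eta)$ for all $S$. Off a negligible event, it contains $(\mathsf i,\mathsf j)$, and either all its members have $i=\mathsf i$ or all have $j=\mathsf j$. The alternative can be specified in advance from the margins.

*Proof.* Write $\min_Sf_S=-2s$ and take $\eta\le s/4$. The planted pair is listed by (12).

If $f_x\le-s$, Markov's inequality bounds the probability of listing some $i\ne\mathsf i$ by $me^{-N(D_x-\eta)}$, which is negligible. The case $f_y\le-s$ is symmetric.

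Otherwise $f_{xy}=-2s$ and $f_{xy}-f_y<-s$. Pairs with both indices wrong contribute at most $mne^{-N(D_{xy}-\eta)}$. For $i\ne\mathsf i$, the conditional mean of $L_{xy}(i,\mathsf j)$ given $(\mathbf Y_{\mathsf j},\mathbf U)$ is $L_y(\mathsf i,\mathsf j)$. By (12), such pairs contribute at most $me^{-N(D_{xy}-D_y-2\eta)}$, plus a negligible term. Both bounds are negligible. ∎

**Lemma 6 (Soft covering).** If $\min_Sf_S>0$, the planted law of $(\mathcal D,\mathbf U)$ is at negligible total variation distance from $\mathbb N$.

*Proof.* Let $\tilde\lambda_{ij}=\lambda_{ij}$ if $L_S(i,j)\le e^{N(D_S+\eta)}$ for all $S$, and $\tilde\lambda_{ij}=0$ otherwise. Integrating out the samples whose indices are not shared gives

$$
\sum_{i=i'\text{ or }j=j'}\mathbb E_{\mathbb N}\big[\tilde\lambda_{ij}\tilde\lambda_{i'j'}\big]
\le\frac{e^{N(D_x+\eta)}}m+\frac{e^{N(D_y+\eta)}}n+\frac{e^{N(D_{xy}+\eta)}}{mn}. \tag{13}
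$$

This is negligible for small $\eta$. The terms with $i\ne i'$ and $j\ne j'$ sum to at most one. By (12), $\mathbb E_{\mathbb N}\sum(\lambda_{ij}-\tilde\lambda_{ij})$ is negligible. Hence $\mathbb E_{\mathbb N}(\sum\tilde\lambda_{ij}-1)^2$ is negligible, and so is $\mathbb E_{\mathbb N}|\sum\lambda_{ij}-1|$. ∎

**Lemma 7 (Gluing).** Take two triples with the same law of $U$, and let $\mathbb Q^1,\mathbb Q^2$ be their planted laws. Suppose that $(\mathsf i,\mathsf j)$ and $(\mathsf i',\mathsf j')$ are conditionally independent given $(\mathcal D,\mathbf U)$, and that

$$
\operatorname{Law}(\mathcal D,\mathsf i,\mathsf j,\mathbf U)\preceq\mathbb Q^1,\qquad
\operatorname{Law}(\mathcal D,\mathsf i',\mathsf j',\mathbf U)\preceq\mathbb Q^2 .
$$

Restricted to $\{\mathsf i\ne\mathsf i',\ \mathsf j\ne\mathsf j'\}$, the joint law is $\preceq$ the law that plants both triples, conditionally independently given $U$, at uniform distinct indices. This remains true if the hypotheses and conclusion are restricted to an event determined by $\mathbf U$.

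If all margins of the first triple are positive, then $\{\mathsf i=\mathsf i'\text{ or }\mathsf j=\mathsf j'\}$ is negligible.

*Proof.* We may discard the negligible part of the law of $(\mathcal D,\mathbf U)$ that is singular to $\mathbb N$. The joint density is then $p_1p_2/p_0$, where $p_0$ is the density of $(\mathcal D,\mathbf U)$ and $p_1,p_2$ are those of the two displayed laws. The event $\{p_0<e^{-\eta N}\}$ has probability at most $e^{-\eta N}$. By (1), the joint density is at most

$$
e^{3\eta N}\lambda^1_{ij}\lambda^2_{i'j'}
$$

off a negligible event. On distinct indices, $\lambda^1_{ij}\lambda^2_{i'j'}$ is at most the density of the law that plants both triples. The argument is pointwise, so it also applies after restriction.

For the last assertion, Cauchy–Schwarz reduces the problem to the case where the second pair is a conditionally independent copy of the first. By (12), we may then replace $\lambda$ by $\tilde\lambda$ in the density bound. The probability of a shared index is at most $e^{3\eta N}$ times (13), plus a negligible term. This is negligible for small $\eta$. ∎

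### B.3 A Bound on Girsanov Densities

**Lemma 8.** Let $M$ and $Q$ be equivalent laws of diffusions with volatility $\varepsilon$, the same initial law, and adapted drifts that differ by $\delta_t$. Put $\mathcal A=\varepsilon^{-1}\int|\delta_t|^2dt$. Then, for every $\eta>0$,

$$
M\big(\log(dM/dQ)>\mathcal A+\eta N\big)\le e^{-\eta N}.
$$

*Proof.* Under $M$, the log-density is $\mathcal Z+\mathcal A/2$, where $\mathcal Z$ is a local martingale with quadratic variation $\mathcal A$. Apply Markov's inequality to the supermartingale $e^{\mathcal Z-\mathcal A/2}$. ∎
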